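\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,booktabs,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Autocorr}{\mathbf{R}}
\newcommand{\covmat}{\boldsymbol{\Sigma}}
\newcommand{\sketch}{\boldsymbol{\Omega}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JLT}{\mathrm{JLT}}

\begin{document}
\title{Error bounds for sketched autocorrelation via coin tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
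\maketitle

\begin{abstract}
Huang and Becker proved that the time autocorrelation of a data matrix with
$T$ rows can be estimated from a Johnson--Lindenstrauss sketch, with an
$\ell_1$ error bound proportional to $\sqrt{1+\log T}$. We give a short,
self-contained proof that needs neither their Lipschitz lemma nor the theorem
on sketched matrix products that they quote. The idea is to delete the time
steps one by one, from either end according to a coin, and to note that each
is deleted exactly once. The same argument replaces $\sqrt{1+\log T}$ by the
constant $\pi/2$, which is the best possible.
\end{abstract}

A simulation of $N$ particles over $T$ time steps produces a matrix
$\X\in\R^{T\times N}$ that may be too large to keep. Huang and
Becker~\cite{HB} proposed storing only a random linear image of each row.
Their main result \cite[Prop.~3]{HB} bounds the error this causes in the
autocorrelation, and hence in the power spectral density.

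Their proof goes through the Frobenius norm of the error in $\X\X^\top$. A
theorem of Sarl\'os~\cite{Sarlos}, which rests on polarization, bounds that
norm. A separate lemma then returns to the autocorrelation by applying Jensen's
inequality along each diagonal and Cauchy--Schwarz across the diagonals,
enlarging a triangle to the whole matrix, and estimating a harmonic sum. This
note keeps the polarization and replaces the remaining estimates by the
inequality $2xy\le x^2+y^2$, averaged over a sequence of coin tosses.

\paragraph{Contributions} In this note, we
\begin{enumerate}
\item bound the summed autocorrelation of a scalar sequence by a deletion
argument (Lemma~\ref{lem:coin});
\item deduce the theorem of Huang and Becker, with the same hypothesis and
failure probability, for every $T$ (Proposition~\ref{prop:main}); and
\item obtain from the same proof a bound with no logarithm, which no Lipschitz
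estimate in the Frobenius norm can give (Remark~\ref{rmk:frobenius}), and
whose constant is sharp (Remark~\ref{rmk:sharp}).
\end{enumerate}

\paragraph{Background}
Passing from distances to inner products by polarization is standard in
sketching; see \cite{Sarlos}. Lemma~\ref{lem:coin} is a relative of Hilbert's
double series inequality \cite[Ch.~IX]{HLP}, which we do not use, and which
after reversing one index would give the constant $\pi$. The fact that a coin
with uniformly random bias gives a uniformly random number of heads is due to
Bayes~\cite{Bayes}. Bounding a matrix by writing it as a mixture of binomial
matrices is also an old idea, found in Hardy's work on Hausdorff
means~\cite{Hardy}. Closest to our argument is the treatment of the Hilbert
matrix by Diamantopoulos and Siskakis~\cite{DS}, who use the same mixture in
the language of composition operators; the binomial form is explicit in
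\cite{Athanasiou}. What we add is to let the coin consume a single finite list
from both ends, so that the necessary bookkeeping becomes an identity.

\section{Sketching}\label{sec:sketching}

We use the definitions of \cite{HB}, and all logarithms are natural. A random
matrix $\sketch\in\R^{m\times N}$ is a \emph{Johnson--Lindenstrauss
transform}~\cite{JL}, written $\sketch\in\JLT(\eps,\delta,d)$, if for each
choice of $\bv_1,\dots,\bv_d\in\R^N$ the event
\begin{equation}\label{eq:JLT}
\Big|\,\|\sketch(\bv_i-\bv_j)\|_2^2-\|\bv_i-\bv_j\|_2^2\,\Big|
\le\eps\,\|\bv_i-\bv_j\|_2^2\qquad\text{for all }i,j
\end{equation}
has probability at least $1-\delta$. Repetitions among the $\bv_i$ are
harmless, since a smaller set can be padded to $d$ points.

\paragraph{Types of sketches}
Three examples are treated in \cite{HB}. The \emph{Gaussian} sketch has
independent $\mathcal N(0,1/m)$ entries. The \emph{Haar} sketch is
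$\sqrt{N/m}$ times the first $m$ rows of a uniformly random orthogonal matrix.
The \emph{FJLT}, a variant of the transform in \cite{AC}, multiplies the
coordinates by independent random signs, applies an orthogonal matrix with
entries $\pm N^{-1/2}$, samples $m$ coordinates uniformly with replacement,
and scales by $\sqrt{N/m}$.

\paragraph{Guarantees}
Table~\ref{tab:JLT} gives sufficient dimensions, of the same orders as in
\cite[Table~1]{HB}. These are known facts, which \cite{HB} quotes and which
play no part in the proof of the error bounds. Their usual derivation is
recalled in Appendix~\ref{app:JLT}.

\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Sketch & Sufficient for $\JLT(\eps,\delta,d)$\\
\midrule
Gaussian, Haar & $m\ge 12\,\eps^{-2}\log(d^2/\delta)$\\
FJLT & $m\ge 6\,\eps^{-2}\log(2Nd^2/\delta)\log(2d^2/\delta)$\\
\bottomrule
\end{tabular}
\caption{Sketch dimensions for $\eps,\delta\in(0,1)$. For the Haar sketch,
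$m=N$ always suffices.}
\label{tab:JLT}
\end{table}

\section{Bounding Autocorrelation with Coin Tossing}\label{sec:autocorr}

For a $T\times T$ matrix $\covmat$, let $\Autocorr[\covmat]$ be the vector
with entries
\[
R_\tau[\covmat]=\frac1N\,\frac1{T-\tau}\sum_{t=1}^{T-\tau}\Sigma_{t,t+\tau},
\qquad \tau=0,\dots,T-1 .
\]
The sample autocorrelation of $\X$ is $\Autocorr[\X\X^\top]$. Its counterpart
for a scalar sequence $\ba=(a_1,\dots,a_T)$ is
\[
r_\tau(\ba)=\frac1{T-\tau}\sum_{t=1}^{T-\tau}a_ta_{t+\tau}.
\]
Thus $r_\tau(\ba)$ is the expected product of the two ends of a uniformly
placed window of $\tau+1$ consecutive entries. Shrinking the list at random
produces one window of each length, and so handles all lags at once.

\begin{lemma}\label{lem:coin}
For every $\ba\in\R^T$,
\[
\sum_{\tau=0}^{T-1}r_\tau(\ba)\le c_T\|\ba\|_2^2,
\qquad\text{where}\quad c_T=\min\Big\{\frac\pi2,\ \sqrt{1+\log T}\Big\}.
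\]
\end{lemma}

\begin{proof}
Fix $p\in(0,1)$. Empty the list $a_1,\dots,a_T$ by independent tosses,
deleting the first remaining entry with probability $p$ and the last
otherwise. Let $F_k$ and $L_k$ be the first and last entries remaining after
$k$ tosses. Each entry is deleted exactly once, so adding up the expected
squares of the deleted entries gives
\begin{equation}\label{eq:delete}
\|\ba\|_2^2=\sum_{k=0}^{T-1}\E_p\big[pF_k^2+(1-p)L_k^2\big]
\ \ge\ 2\sqrt{p(1-p)}\,\sum_{k=0}^{T-1}\E_p[F_kL_k].
\end{equation}
Now draw $p$ uniformly from $(0,1)$. The number of front deletions in $k$
tosses is then uniform on $\{0,\dots,k\}$: it is distributed as the number of
$i$ with $U_i<p$, where $p,U_1,\dots,U_k$ are independent and uniform, and all
ranks of $p$ are equally likely. The remaining window of $T-k$ entries is
therefore uniformly placed, and \eqref{eq:delete} gives
\[
\sum_{\tau=0}^{T-1}r_\tau(\ba)
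=\int_0^1\sum_{k=0}^{T-1}\E_p[F_kL_k]\,\mathrm dp
\le\|\ba\|_2^2\int_0^1\frac{\mathrm dp}{2\sqrt{p(1-p)}}
=\frac\pi2\,\|\ba\|_2^2 .
\]
This settles $T\ge5$, where $c_T=\pi/2$. For $T=1,2,3,4$, replace each
$a_ta_{t+\tau}$ by $(a_t^2+a_{t+\tau}^2)/2$. The largest coefficient of a
square in the resulting sum is $1,\,1,\,\frac{13}{12},\,\frac76$ respectively,
which is at most $c_T$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:guarantees}

Since $c_T\le\sqrt{1+\log T}$, the following statement contains
\cite[Prop.~3]{HB}.

\begin{proposition}\label{prop:main}
Let $\eps>0$, $\X\in\R^{T\times N}$ and $\sketch\in\JLT(\eps,\delta,2T)$. Put
$\widehat\X=\X\sketch^\top$, $\covmat=\X\X^\top$ and
$\widehat\covmat=\widehat\X\widehat\X^\top$. With probability at least
$1-\delta$, both of the following hold:
\begin{align}
\|\Autocorr[\widehat\covmat]-\Autocorr[\covmat]\|_2\le
\|\Autocorr[\widehat\covmat]-\Autocorr[\covmat]\|_1
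&\le\frac{c_T}{N}\,\eps\,\|\X\|_F^2,\label{eq:l1}\\
\|\Autocorr[\widehat\covmat]-\Autocorr[\covmat]\|_\infty
&\le\frac1N\,\eps\,\|\X\|_F^2.\label{eq:linf}
\end{align}
Gaussian, Haar and FJLT sketches satisfy the hypothesis when $m$ is as in
Table~\ref{tab:JLT} with $d=2T$.
\end{proposition}

\begin{proof}
Write row $t$ of $\X$ as $a_t\bu_t^\top$ with $a_t\ge0$ and $\|\bu_t\|_2=1$,
so that $\|\ba\|_2=\|\X\|_F$. With probability at least $1-\delta$,
\eqref{eq:JLT} holds for the $2T$ points $\pm\bu_t$. Setting
$Q(\bv)=\|\sketch\bv\|_2^2-\|\bv\|_2^2$, we then have, for all $s$ and $t$,
\[
|\widehat\Sigma_{s,t}-\Sigma_{s,t}|
=\frac{a_sa_t}{4}\,\big|Q(\bu_s+\bu_t)-Q(\bu_s-\bu_t)\big|
\le\frac{\eps a_sa_t}{4}\big(\|\bu_s+\bu_t\|_2^2+\|\bu_s-\bu_t\|_2^2\big)
=\eps a_sa_t .
\]
Hence $|R_\tau[\widehat\covmat]-R_\tau[\covmat]|\le\eps\,r_\tau(\ba)/N$ for
every $\tau$. This gives \eqref{eq:linf}, because $r_\tau(\ba)$ is an average
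of products that are each at most $\|\ba\|_2^2$. It gives \eqref{eq:l1} by
Lemma~\ref{lem:coin} and $\|\cdot\|_2\le\|\cdot\|_1$.
\end{proof}

The proof of the theorem is now complete. The rest of this section draws a
consequence and compares the two approaches. First, a factor $\log T$ drops
out of the compression ratios of \cite[Cor.~4]{HB}.

\begin{corollary}
Suppose the entries of $\X$ lie in $[-1,1]$, and let $\eta,\delta\in(0,1)$. An
$\ell_1$ error of at most $\eta$ is achieved with probability at least
$1-\delta$ at a compression ratio
\[
\frac mN=\mathcal O\Big(\frac{T^2\log(2T/\delta)}{\eta^2N}\Big)
\]
for Gaussian and Haar sketches, and at $\log(2NT/\delta)$ times this order for
the FJLT.
\end{corollary}

\begin{proof}
Use $\|\X\|_F^2\le TN$ and $\eps=2\eta/(\pi T)$ in \eqref{eq:l1} and
Table~\ref{tab:JLT}.
\end{proof}

In the remarks below, $h_n=1+\frac12+\dots+\frac1n$.

\begin{remark}[The Frobenius route]\label{rmk:frobenius}
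Once the problem is reduced to the row norms $\ba$, the estimates of \cite{HB}
can themselves be condensed into a single use of Cauchy--Schwarz. Exactly $k$
pairs $s\le t$ have $T-t+s=k$, so
\[
\sum_{\tau=0}^{T-1} r_\tau(\ba)=\sum_{s\le t}\frac{a_sa_t}{T-t+s}
\le\Big(\sum_{k=1}^T\frac{k}{k^2}\Big)^{1/2}
\Big(\sum_{s,t}a_s^2a_t^2\Big)^{1/2}
\le\sqrt{1+\log T}\,\|\ba\|_2^2 .
\]
This line can replace Lemma~\ref{lem:coin} if only the original bound is
wanted. However, no Lipschitz estimate in the Frobenius norm can avoid the
logarithm: the symmetric matrix $\Delta_{s,t}=1/(T-|s-t|)$ has
$N\|\Autocorr[\D]\|_1=h_T$ and $\|\D\|_F\le\sqrt{2h_T}$.
\end{remark}

\begin{remark}[Sharpness]\label{rmk:sharp}
Under the hypothesis of Proposition~\ref{prop:main}, no constant below $\pi/2$
can replace $c_T$ for all $T$. Indeed, $\sketch=\sqrt{1+\eps}\,\mathbf I$
satisfies \eqref{eq:JLT}, and if all the $\bu_t$ are equal, the $\ell_1$ error
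is exactly $\frac\eps N\sum_\tau r_\tau(\ba)$. Take $T=2n$ and
$a_i=a_{T+1-i}=i^{-1/2}$ for $i\le n$, so that $\|\ba\|_2^2=2h_n$. Keeping
only the pairs $(s,t)=(i,T+1-j)$ with $i+j=k\le n$ gives
\[
\sum_\tau r_\tau(\ba)\ge\sum_{k=2}^n\frac1{k-1}\sum_{i=1}^{k-1}
\frac1{\sqrt{i(k-i)}}=(\pi+o(1))\,h_n\qquad(n\to\infty),
\]
because the inner sums are Riemann sums converging to
$\int_0^1\mathrm dp/\sqrt{p(1-p)}=\pi$.
\end{remark}

\section{Conclusions}
At each lag, the sketching error is at most $\eps/N$ times the autocorrelation
of the row norms, and the deletion argument sums this over all lags. These two
steps prove the theorem of Huang and Becker and remove its logarithm. As in
\cite{HB}, the $\ell_2$ bound carries over to the discrete power spectral
density by Parseval's identity.

\appendix
\section{Dimensions of the standard sketches}\label{app:JLT}

The arguments here are the usual ones \cite{DG,AC}, included only for
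completeness. Let $\eps,\delta\in(0,1)$. To obtain \eqref{eq:JLT}, we need
$Z=\|\sketch\bv\|_2^2$ to lie within $\eps$ of $1$ for each of at most $d^2/2$
fixed unit vectors $\bv$.

\paragraph{Gaussian and Haar sketches}
Both $\P(Z\ge\beta)$ for $\beta>1$ and $\P(Z\le\beta)$ for $0<\beta<1$ are at
most $\exp\big(\frac m2(1-\beta+\log\beta)\big)$. For the Gaussian sketch this
is the Chernoff bound for $\chi^2_m/m$, and for the Haar sketch with $m<N$ it
is \cite[Lemma~2.2]{DG}. Taking $\beta=1\pm\eps$ gives
$\P(|Z-1|>\eps)\le2\exp(-m\eps^2/12)$. A union bound yields the first row of
Table~\ref{tab:JLT}.

\paragraph{FJLT}
Let $\mathbf D$ be the diagonal matrix of signs, let $\mathbf H$ be the
orthogonal matrix, and put $\mathbf y=\sqrt N\,\mathbf H\mathbf D\bv$, so that
$\|\mathbf y\|_2^2=N$. Hoeffding's inequality gives
$\P(y_i^2>K)\le2\exp(-K/2)$. With $K=2\log(2Nd^2/\delta)$, we therefore have
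$y_i^2\le K$ for all $i$ and all the vectors $\bv$, except with probability at
most $\delta/2$. Given such a $\mathbf D$, each $Z$ is the average of $m$
independent variables in $[0,K]$ with mean $1$, so Chernoff's bound gives
$\P(|Z-1|>\eps\mid\mathbf D)\le2\exp(-m\eps^2/(3K))$. These probabilities sum
to at most $\delta/2$ when $m\ge3K\eps^{-2}\log(2d^2/\delta)$, which is the
second row.

\end{document}
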